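# Minimal Effort Problems and their Approximation by Minimum Energy Controls

Claude

*Autonomous unpublished manuscript*

**Abstract**

The paper determines by what factor the effort of the minimum energy control can exceed the minimal effort. We consider controllable, linear, time-invariant systems with $n$ states, $m$ controls and a point target. The effort is the $\ell^q$ norm of the $m$ peak values of the control. The factor is shown to be bounded independently of the system matrices, the horizon and the initial state. For a single control its worst value is asymptotically $\frac2\pi n\log n$. The asymptotic constant is found for every fixed $m$, and the order of magnitude is found for all $n$, $m$ and $q$ up to absolute constants. The worst value is bounded independently of $m$ only for $q=2$, and its supremum over $m$ is then of order $n^{3/2}$.

## 1 Introduction

We investigate how much can be gained by solving the minimal effort problem

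$$
(1.1)\qquad
\begin{cases}
\min\ J_q(v)=\Big(\sum_{j=1}^m |v_j|_{L^\infty(0,T)}^q\Big)^{1/q}\\[2pt]
\text{subject to }\ \frac{d}{dt}x=Ax+Bv \text{ on }(0,T),\quad x(0)=x_0,\quad x(T)=0,
\end{cases}
$$

instead of minimizing the $L^2$ norm of $v$ under the same constraints. Here $1\le q\le\infty$, with the usual convention for $q=\infty$, and $(A,B)$ is controllable. Let $v^*$ be a solution to (1.1) and let $w$ be the minimum energy control, which is given explicitly by the Gramian.

The cost in (1.1), with a separate bound for each actuator, is that of Ito and Kunisch [IK]. Minimum effort problems were studied much earlier in [N]. The semi-smooth Newton method of [IK] is started from $w$, with the peak of $w$ as the first guess for the control bound. This raises the question of how far the guess can be from the optimum. We set

$$
(1.2)\qquad \rho_q(n,m)=\sup\frac{J_q(w)}{J_q(v^*)} .
$$

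The supremum is taken over all controllable real pairs $(A,B)$ with at most $n$ states and $m$ controls, all $T>0$ and all $x_0\ne0$. No condition is imposed on the spectrum of $A$ or the rank of $B$. It is not evident that (1.2) is finite. The corresponding supremum is infinite for time-varying systems with $n=1$, and for partial terminal constraints with $n=2$, see Remark 6.2.

We prove that, for fixed $m$ and $n\to\infty$,

$$
(1.3)\qquad \rho_q(n,m)=\frac2\pi\, m^{\max(1/q,\,1/2)}\; n\,\big(\log n+O(\log\log n)\big).
$$

We also prove that, for all $n,m,q$ and up to absolute constants,

$$
(1.4)\qquad \rho_q(n,m)\asymp n\; m^{|1/q-1/2|}\,\Big(\sum_{k=1}^{\min(m,n)}\log^r\frac{en}{k}\Big)^{1/r},\qquad r=\max(q,2).
$$

In particular $q=2$, the value for which the Newton method is analyzed in [IK], is the only exponent for which the initial guess is accurate up to a factor depending on $n$ alone.

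Let us describe the closest earlier work. For $m=1$, the number (1.2) is the largest Lebesgue constant of least squares approximation by the solutions of a real constant coefficient differential equation of order at most $n$. For a chain of integrators the Lebesgue constant is that of the Legendre series, which is of order $\sqrt n$ [Gr]. If $A$ has simple, purely imaginary eigenvalues, the Nikolskii inequality [E, Theorem 2.3], whose constant is due to Denisov, bounds the ratio by $\pi n/2$. By (1.3) no linear bound holds in general. For arbitrary exponents, [E, Theorem 7.1] gives a pointwise $L^2$ estimate with constant of order $(n/\min(t,T-t))^{1/2}$. This order is sharp, so the estimate gives no bound near the endpoints.

Bounds that are uniform over shift-invariant spaces of sequences are obtained in [O], for the Fourier transforms of specially constructed reproducing filters. For splines, a bound for the least squares projection that is independent of the knots is given in [S]. We are not aware of an earlier bound for (1.2) with unrestricted spectrum.

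Several known ideas enter the proofs. Estimating an impulse response in $L^1$ by Hankel singular values, and testing such estimates on widely spaced real poles, is standard in model reduction, see [BD, GCP]. The kernel formula in section 3 is a displacement identity of Gohberg–Semencul type [KS]. The factor $\frac1\pi\log n$ is a continuous-time counterpart of Landau's bound for partial sums of bounded power series [L].

Section 2 reduces (1.2) to the norm of a projection, whose kernel is studied in section 3. Upper bounds are derived in section 4. Section 5 constructs nearly extremal systems and completes the proofs of (1.3) and (1.4). Section 6 gives consequences, including one for the regularization used in [IK]. An a-priori estimate is proved in the Appendix.

## 2 Problem statement and basics

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, $|\cdot|_q$ for the $\ell^q$ norm, and $\|\cdot\|$ for Hilbert space operator norms. For a vector-valued function, $|v|_{L^\infty}=\operatorname{ess\,sup}|v(t)|$, so that $|v|_{L^\infty}\le J_2(v)$. The letters $c$ and $C$ denote positive absolute constants which may change from line to line. We abbreviate

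$$
L_r(n,m)=\Big|\big(\log\tfrac{en}{k}\big)_{k=1}^{\min(m,n)}\Big|_r,\qquad 2\le r\le\infty .
$$

A finite-dimensional space of smooth $\mathbb R^m$-valued functions is called *invariant* if $\frac d{dt}$ maps it into itself.

**Proposition 2.1.** *For every $T>0$,*

$$
(2.1)\qquad \rho_q(n,m)=\sup_E\ \sup_{0\ne v\in L^\infty}\frac{J_q(Pv)}{J_q(v)},
$$

*where $E$ ranges over the invariant spaces of dimension at most $n$, and $P$ is the orthogonal projection of $L^2(0,T;\mathbb R^m)$ onto $E$.*

*Proof.* A control $v$ is admissible for (1.1) if and only if $\int_0^Te^{-At}Bv\,dt=-x_0$. The admissible $L^2$ controls therefore form a coset of $E^\perp$, where $E$ is the invariant space of the functions $B^Te^{-A^Tt}\mu$. Hence $w=Pv$ for every admissible $v$, and in particular $w=Pv^*$.

Conversely, let the columns of $\Phi$ be a basis of an invariant space. Then $\Phi'=\Phi D$ for some matrix $D$, and the space arises from $A=-D^T$, $B=\Phi(0)^T$. This pair is controllable since the columns of $\Phi$ are independent. Each $v\in L^\infty$ with $Pv\neq0$ is admissible for some $x_0\ne0$, and then $w=Pv$ and $J_q(v^*)\le J_q(v)$.

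Finally, rescaling time shows that the right side of (2.1) does not depend on $T$. □

## 3 The kernel of the projection

In sections 3, 4 and 7 we take $T=1$ and fix an invariant space $E$ with $\dim E\le n$. Let the columns of $\Phi(t)=\Phi(0)e^{Dt}$ be an orthonormal basis of $E$. Then $P$ has the $m\times m$ kernel $K(t,s)=\Phi(t)\Phi(s)^T$. We define

$$
a(t)=K(t,0),\qquad b(t)=K(t,1),\qquad \kappa_j(t)=K_{jj}(t,t)=\int_0^1|e_j^TK(t,s)|^2ds,
$$

and denote the $j$-th rows of $a$ and $b$ by $a_j$ and $b_j$.

**Lemma 3.1.** *For $0\le t\le t+\sigma\le1$ we have*

$$
(3.1)\qquad K(t,t+\sigma)=a(\sigma)^T+\int_0^t\big[b(s)b(s+\sigma)^T-a(s)a(s+\sigma)^T\big]ds .
$$

*Moreover*

$$
(3.2)\qquad \int_0^1\big(t|a(t)|^2+(1-t)|b(t)|^2\big)dt=\dim E\le n,
$$

$$
(3.3)\qquad \sum_{j=1}^m\ \max_{0\le t\le1/2}t\,\kappa_j(t)\le2n .
$$

*Proof.* Integrating $(\Phi^T\Phi)'$ over $(0,1)$ gives $D+D^T=\Phi(1)^T\Phi(1)-\Phi(0)^T\Phi(0)$. Consequently

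$$
(\partial_t+\partial_s)K(t,s)=b(t)b(s)^T-a(t)a(s)^T .
$$

This implies (3.1), and also $\kappa_j'=|b_j|^2-|a_j|^2$.

Let $\kappa=\sum_j\kappa_j$. By orthonormality, $\int_0^1\kappa=\dim E$ and $\int_0^1|b|^2=\kappa(1)$. Thus (3.2) is the identity $\int_0^1\kappa=\kappa(1)-\int_0^1t\kappa'$.

For $t\le\frac12\le s$ we have $\kappa_j(t)\le\kappa_j(s)+\int_t^1|a_j|^2$. Averaging over $s\in(\frac12,1)$ and multiplying by $t$ gives

$$
t\kappa_j(t)\le\int_0^1\kappa_j\,ds+\int_0^1s|a_j(s)|^2ds .
$$

Summation over $j$ proves (3.3). □

The next lemma is a finite-interval form of the Hankel estimate of [BD, GCP].

**Lemma 3.2.** *For $g\in E+\mathrm iE$ and $0<\ell\le1$,*

$$
\Big(\int_0^\ell|g|\,dt\Big)^2\le4n\int_0^\ell\min(t,\ell-t)\,|g(t)|^2dt .
$$

*Proof.* Write $g=\Phi\mu$. The operator from $L^2(0,\frac\ell2;\mathbb C)$ to $L^2(0,\frac\ell2;\mathbb C^m)$ with kernel $g(x+y)=\Phi(x)e^{Dy}\mu$ has rank at most $n$. Its singular value decomposition

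$$
g(x+y)=\sum_l s_l\,\varphi_l(x)\overline{\psi_l(y)}
$$

is a finite sum of continuous functions, so it holds at every point. Taking $x=y$ we obtain

$$
\int_0^\ell|g|\,dt=2\int_0^{\ell/2}|g(2x)|\,dx\le2\sum_ls_l\le2\Big(n\sum_ls_l^2\Big)^{1/2}.
$$

The last sum equals $\iint|g(x+y)|^2dx\,dy=\int_0^\ell\min(t,\ell-t)|g|^2dt$. □

Together with (3.2) this yields

$$
(3.4)\qquad \int_0^1|a(t)\zeta|\,dt\le2n,\qquad\int_0^1|b(t)\zeta|\,dt\le2n\qquad\text{for all }\zeta\in\mathbb C^m,\ |\zeta|=1 .
$$

In particular $|(Pv)(t)|\le2n|v|_{L^\infty}$ at $t=0$ and $t=1$. The logarithm in (1.3) therefore does not arise at the endpoints themselves. We shall see that it arises close to them.

## 4 Upper bounds

Let $0<\theta\le\frac14$ be a parameter and set $\tau=\theta/n$, $M=1+2\theta$. The coordinates of $Pv$ may attain their peaks at different times, and the following estimate allows for this.

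**Proposition 4.1.** *(A-priori bound) Let $\mathcal I\subset\{1,\dots,m\}$ and let $t_j\in(0,\tau]$ for $j\in\mathcal I$. For $\omega\in\mathbb R$ let $\Theta(\omega)$ be the matrix with rows*

$$
e_j^T\Big(I-\int_0^{t_j}e^{-\mathrm i\omega s}a(s)\,ds\Big),\qquad j\in\mathcal I,
$$

*and put $\Lambda=\sup_\omega\|\Theta(\omega)\|$. Then $\Lambda\le4\sqrt n$. If $\mathcal I$ has at most $k$ elements, where $1\le k\le n$, then*

$$
\Lambda\le M\sqrt k\,\Big(3+\frac1\pi\log\frac nk\Big).
$$

The proof is given in the Appendix.

**Theorem 4.1.** *(Peak values) Let $|v|_{L^\infty}\le1$ and $w=Pv$. Let $\gamma_1\ge\dots\ge\gamma_m$ be the numbers $|w_j|_{L^\infty}$ in decreasing order. Then*

$$
(4.1)\qquad \gamma_1\le\frac2\pi\,n\log n+12n,
$$

$$
(4.2)\qquad \gamma_k\le Cn\log\frac{en}k\ \ \text{ for }k\le\min(m,n),\qquad\sum_{k=1}^m\gamma_k^2\le Cn^3 .
$$

*Proof.* Choose arbitrary times $t_1,\dots,t_m\in(0,1)$ and an index set $\mathcal I$.

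Suppose first that $t_j\in(\tau,\frac12]$ for all $j\in\mathcal I$. Since $|w_j(t)|^2\le\kappa_j(t)$, we obtain from (3.3)

$$
(4.3)\qquad \sum_{j\in\mathcal I}|w_j(t_j)|^2\le\frac{2n^2}{\theta}.
$$

Suppose next that $t_j\in(0,\tau]$ for all $j\in\mathcal I$. By (3.1) we have $w_j(t_j)=X_j+Y_j+Z_j$, where

$$
\begin{aligned}
X_j&=\int_0^{t_j}e_j^TK(t_j,s)v(s)\,ds,\\
Y_j&=\int_0^{t_j}b_j(s)\int_0^{1-t_j}b(s+\sigma)^Tv(t_j+\sigma)\,d\sigma\,ds,\\
Z_j&=\int_0^{1-t_j}g_j(\sigma)^Tv(t_j+\sigma)\,d\sigma,
\end{aligned}
$$

and

$$
g_j(\sigma)=a(\sigma)e_j-\int_0^{t_j}a(\sigma+s)a(s)^Te_j\,ds .
$$

We have $X_j^2\le t_j\kappa_j(t_j)$, and hence $\sum X_j^2\le2n$. By (3.4) the inner integral in $Y_j$ has norm at most $2n$. Using (3.2) we find

$$
\sum_{j\in\mathcal I} Y_j^2\le4n^2\tau\int_0^\tau|b|^2ds\le\frac{4n^2\theta}{1-\tau}\le2n^2 .
$$

To estimate $Z_j$, let $x\in(0,1)$, and let $a^x$ equal $a$ on $(x,1)$ and zero elsewhere on $\mathbb R$. The function

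$$
g_j^x(\sigma)=a^x(\sigma)e_j-\int_0^{t_j}a^x(\sigma+s)a(s)^Te_j\,ds,\qquad\sigma\in\mathbb R,
$$

coincides with $g_j$ for $x<\sigma<1-t_j$. The matrix with columns $g_j^x$, $j\in\mathcal I$, has Fourier transform $\widehat{a^x}(\omega)\Theta(\omega)^*$. By Plancherel's theorem,

$$
\sum_{j\in\mathcal I}\int_{x<\sigma<1-t_j}|g_j|^2d\sigma\le\Lambda^2\int_x^1|a|^2d\sigma .
$$

We integrate this inequality over $x\in(0,1)$. Each $g_j$ is the restriction of an element of $E$, so Lemma 3.2 and (3.2) give

$$
\sum_{j\in\mathcal I}Z_j^2\le4n\sum_{j\in\mathcal I}\int_0^{1-t_j}\sigma|g_j|^2d\sigma\le4n\Lambda^2\int_0^1\sigma|a|^2d\sigma\le4n^2\Lambda^2 .
$$

Altogether

$$
(4.4)\qquad \Big(\sum_{j\in\mathcal I}|w_j(t_j)|^2\Big)^{1/2}\le3n+2n\Lambda .
$$

The reflection $t\mapsto1-t$ maps $E$ to another invariant space. Hence (4.3) and (4.4), with the same bounds for $\Lambda$, also hold for times in $[\frac12,1-\tau)$ and $[1-\tau,1)$, respectively.

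Now take $\theta=\frac14$ and split an arbitrary index set into four parts according to the position of $t_j$. For a set of $k\le n$ indices, Proposition 4.1 gives $\sum|w_j(t_j)|^2\le Cn^2k\log^2(en/k)$. For the set of all indices it gives the bound $Cn^3$. Taking suprema over the times $t_j$ proves (4.2).

For (4.1) take a single index and $\theta=1/(4\log(en))$. Then (4.3) gives

$$
|w_j(t_j)|\le n\sqrt{8\log(en)}\le\frac2\pi n\log(en)+\pi n,
$$

while (4.4) gives

$$
|w_j(t_j)|\le3n+2n\Big(1+\frac1{2\log(en)}\Big)\Big(3+\frac1\pi\log n\Big).
$$

Both expressions are at most $\frac2\pi n\log n+12n$. □

## 5 Sharpness

The lower bounds come from cascades of all-pass filters with separated time scales. A slow filter produces a value of size almost $2n$ at $t=0$. Faster filters then direct this value into one group of coordinates after another, each time with a logarithmic overshoot.

An *all-pass function* is a quotient $\beta(z)=Q(-z)/Q(z)$, where $Q$ is a real polynomial with all zeros in $\operatorname{Re}z<0$. Its degree is that of $Q$. It is the Laplace transform of a finite signed measure $\mu_\beta$ on $[0,\infty)$ with total mass $1$. This measure consists of an atom $\beta(\infty)=\pm1$ at zero and an integrable density. The step response $S_\beta(t)=\mu_\beta([0,t])$ has Laplace transform $\beta(z)/z$. For $d\ge1$ we set

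$$
\Omega_d=\sup\{|S_\beta(t)|:\ t>0,\ \deg\beta<d\}\ \ge1 .
$$

We use the following consequence of Pick's theorem, see [Ga, Chapter I.2]. Prescribe values, not all zero, at $N$ distinct points of the half-plane $\operatorname{Re}z>0$. Among the bounded analytic functions taking these values exactly one has minimal supremum norm, and it is a constant multiple of a Blaschke product of degree at most $N-1$.

**Lemma 5.1.** *For large $d$ we have $\Omega_d\ge\frac1\pi\log d-C\log\log d$. Consequently $\Omega_d\ge c\log(ed)$ for all $d\ge1$.*

*Proof.* We start from a variant of Fejér's example of a bounded function with large partial Fourier sums. Let

$$
\psi(u)=\frac1\pi\Big(\log\frac1{|u|}-1+|u|\Big)\quad\text{for }0<|u|<1,
$$

and $\psi=0$ elsewhere. Then $\psi\ge0$. Put $G(z)=z\int_0^2\psi(t-1)e^{-zt}dt$. Integration by parts gives

$$
|G(\mathrm i\omega)|=\frac2\pi\Big|\int_0^1(1-u)\frac{\sin\omega u}u\,du\Big|=\frac2\pi\int_0^{|\omega|}\frac{1-\cos x}{x^2}\,dx\le1 .
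$$

Since $|G(z)|\le C|z|$ for $\operatorname{Re}z\ge0$, the Phragmén–Lindelöf principle implies that $|G|\le1$ there.

Let $\nu=\lfloor d/2\rfloor$ be large, $p=\log\nu$ and $\delta=p^2/\nu$. The Fejér kernel

$$
\mathcal F(u)=\frac1p\sum_{|l|<\nu}\Big(1-\frac{|l|}\nu\Big)e^{2\pi\mathrm ilu/p}
$$

is nonnegative and has integral $1$ over each period. It satisfies $\mathcal F(u)\le p/(4\nu u^2)$ for $|u|\le p/2$, so its integral over $\delta<|u|<p/2$ is at most $1/(2p)$. For $\varphi(t)=e^{1-t}\mathcal F(t-1)$ it follows that

$$
(5.1)\qquad
\begin{aligned}
\int_0^\infty\varphi\,dt&\le e^\delta+\frac e{2p}+\sum_{l\ge0}e^{-(l+1/2)p}\le1+\frac Cp,\\
\int_0^\infty\psi(t-1)\varphi(t)\,dt&\ge e^{-\delta}\Big(1-\frac1{2p}\Big)\frac1\pi\Big(\log\frac1\delta-1\Big).
\end{aligned}
$$

We can write $\varphi(t)=\sum_{|l|<\nu}\varphi_le^{-z_lt}$ with $z_l=1-2\pi\mathrm il/p$. The second integral in (5.1) equals $\sum\varphi_lG(z_l)/z_l$, so the values $G(z_l)$ are not all zero.

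Consider the interpolant of minimal norm for these values. The data are symmetric under conjugation, so by uniqueness the interpolant is real on the real axis. It therefore equals $\alpha\beta$, where $\alpha\in[-1,1]$ and $\beta$ is an all-pass function of degree at most $2\nu-2<d$. Hence

$$
\int_0^\infty\psi(t-1)\varphi\,dt=\alpha\sum_l\varphi_l\frac{\beta(z_l)}{z_l}=\alpha\int_0^\infty S_\beta\,\varphi\,dt\le\Omega_d\int_0^\infty\varphi\,dt .
$$

The claim follows from (5.1). □

For an all-pass function $\beta$ and a unit vector $\eta\in\mathbb R^m$, let $W(\beta,\eta)$ be the causal convolution on $L^2(0,\infty;\mathbb R^m)$ with transfer function $I+(\beta(z)-1)\eta\eta^T$. It is an isometry which commutes with right shifts. The kernel of its adjoint is $\{f\eta:\ Q(\frac d{dt})f=0\}$, which has dimension $\deg\beta$. The operator and its adjoint also act boundedly on the bounded continuous functions on $[0,\infty)$.

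A *cascade* $U$ is a finite product of such operators, and its degree is the sum of their degrees. The operator $P_U=I-UU^*$ is the orthogonal projection onto $\ker U^*$. This space has dimension $\deg U$ and is preserved by left shifts, so it is invariant.

As $T\to\infty$, the Gram matrix on $(0,T)$ of a basis of $\ker U^*$ converges to its Gram matrix on $(0,\infty)$. For compactly supported $v$, the projections on $(0,T)$ therefore converge pointwise to $P_Uv$. By Proposition 2.1,

$$
(5.2)\qquad J_q(P_Uv)\le\rho_q(n,m)\,J_q(v)\qquad\text{if }\deg U\le n,\ \ v\in C_c((0,\infty);\mathbb R^m),
$$

where $J_q$ is now taken over $(0,\infty)$.

**Lemma 5.2.** *Let $U$ be a cascade, $v\in C_c((0,\infty);\mathbb R^m)$ and $w=P_Uv$. Let $W_\epsilon=W(\beta(\epsilon\,\cdot),\eta)$ and $w^\epsilon=P_{W_\epsilon U}\,v$. Then, as $\epsilon\to0^+$,*

$$
\begin{aligned}
w^\epsilon(t)&\to w(t)&&\text{for each }t>0,\\
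w^\epsilon(\epsilon t)&\to\big(I+(S_\beta(t)-1)\eta\eta^T\big)w(0)&&\text{for each }t\ge0 .
\end{aligned}
$$

*Proof.* The matrix measure $\mu=(I-\eta\eta^T)\delta_0+\eta\eta^T\mu_\beta$ has total mass $I$, and

$$
(W_\epsilon f)(t)=\int_{[0,t/\epsilon]}\mu(ds)f(t-\epsilon s),\qquad (W_\epsilon^*f)(t)=\int_{[0,\infty)}\mu(ds)f(t+\epsilon s).
$$

These operators are bounded in the supremum norm uniformly in $\epsilon$, and $W_\epsilon^*v\to v$ uniformly. Hence, uniformly on $[0,\infty)$,

$$
w^\epsilon=v-W_\epsilon UU^*W_\epsilon^*v=v-W_\epsilon(v-w)+o(1).
$$

For bounded continuous $f$, dominated convergence gives $(W_\epsilon f)(t)\to f(t)$ for $t>0$, and $(W_\epsilon f)(\epsilon t)\to\mu([0,t])f(0)$ for $t\ge0$. We apply this to $f=v-w$ and use $v(0)=0$. □

**Proposition 5.1.** *Let $N,d_1,\dots,d_k$ be positive integers with $N+\sum d_l\le n$. Let $\xi,\eta_1,\dots,\eta_k\in\mathbb R^m$ be Euclidean unit vectors, where the $\eta_l$ have pairwise disjoint supports. Then*

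$$
(5.3)\qquad \rho_q(n,m)\ge\frac{2N}{|\xi|_q}\,\Big|\big(\Omega_{d_l}\,|\eta_l|_q\big)_{l=1}^k\Big|_q .
$$

*Proof.* We begin with the slow filter

$$
\beta_0(z)=\prod_{l=1}^N\frac{\lambda^{2l-1}-z}{\lambda^{2l-1}+z},
$$

and denote the density of $\mu_{\beta_0}$ by $g$. As $\lambda\to\infty$ we have $\beta_0(\lambda^{2l})\to(-1)^l$ for $l=0,\dots,N$. Since $|\beta_0'(z)|\le\int_0^\infty t|g(t)|e^{-zt}dt$ for $z>0$, we find

$$
\int_0^\infty|g|\,dt\ge\int_0^\infty|\beta_0'(z)|\,dz\ge2N-o(1).
$$

Let $U_0=W(\beta_0,\xi)$ and $v=f\xi$, with $f\in C_c(0,\infty)$ and $|f|\le1$. Then $J_q(v)\le|\xi|_q$ and $(P_{U_0}v)(0)=\pm\xi\int gf\,dt$. Thus $\lambda$ and $f$ can be chosen such that $\Gamma=|(P_{U_0}v)(0)|$ exceeds any given number below $2N$. We keep $v$ fixed from now on.

Fix all-pass functions $\beta_l$ with $\deg\beta_l<d_l$ and times $s_l>0$, for $l=1,\dots,k$. We claim that for each $l=0,\dots,k$ and each $\delta>0$ there are a cascade $U$ of degree at most $N+d_1+\dots+d_l$ and times $t_1,\dots,t_l>0$ such that $w=P_Uv$ satisfies

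$$
\big||w(0)|-\Gamma\big|<\delta,\qquad|w(t_j)-\Gamma S_{\beta_j}(s_j)\eta_j|<\delta\quad\text{for }j\le l .
$$

For $l=0$ take $U_0$. Given a cascade for $l-1$ with a sufficiently small tolerance, we apply Lemma 5.2 twice.

First take $\beta(z)=\frac{1-z}{1+z}$, for which $S_\beta(0)=-1$. Choose $\eta$ such that the reflection $I-2\eta\eta^T$ maps $w(0)$ to $|w(0)|\eta_l$. This step is omitted if the two vectors already coincide. For small $\epsilon$ the new value at zero is as close to $\Gamma\eta_l$ as required.

Then take $(\beta_l,\eta_l)$ and a new small $\epsilon$. The value at $t_l=\epsilon s_l$ is close to $\Gamma S_{\beta_l}(s_l)\eta_l$, and the value at zero is close to $\pm\Gamma\eta_l$.

In both steps the values at $t_1,\dots,t_{l-1}$ change arbitrarily little, and together the steps raise the degree by at most $d_l$. This proves the claim.

We use the claim for $l=k$ in (5.2) and let $\delta\to0$. Since the supports are disjoint,

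$$
\rho_q(n,m)\,|\xi|_q\ge\Gamma\,\Big|\big(|S_{\beta_l}(s_l)|\,|\eta_l|_q\big)_{l=1}^k\Big|_q .
$$

Taking suprema over $\Gamma$, $\beta_l$ and $s_l$ gives (5.3). □

We can now prove the main results. Let $\bar e=m^{-1/2}(1,\dots,1)^T$, so that $|\bar e|_q=m^{1/q-1/2}$. We shall also use

$$
(5.4)\qquad |v|_{L^\infty}\le J_2(v)\le m^{\max(0,\,1/2-1/q)}J_q(v).
$$

**Theorem 5.1.** *(Sharp constant) For all $n,m\ge1$ and $1\le q\le\infty$,*

$$
\rho_q(n,m)\le m^{\max(1/q,\,1/2)}\Big(\frac2\pi\,n\log n+12n\Big).
$$

*For every $m$ there exists $n_0(m)$ such that, for $n\ge n_0(m)$ and all $q$,*

$$
\rho_q(n,m)\ge m^{\max(1/q,\,1/2)}\Big(\frac2\pi\,n\log n-Cn\log\log n\Big).
$$

*Proof.* The upper bound follows from (2.1), (4.1), (5.4) and $J_q(w)\le m^{1/q}\gamma_1$.

For the lower bound use (5.3) with

$$
k=m,\qquad\eta_l=e_l,\qquad d_l=\Big\lfloor\frac n{m\log n}\Big\rfloor,\qquad N=n-\sum_ld_l\ge n-\frac n{\log n}.
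$$

Take $\xi=e_1$ if $q\le2$ and $\xi=\bar e$ if $q>2$. This gives $\rho_q(n,m)\ge2N\,\Omega_{d_1}m^{\max(1/q,1/2)}$, and Lemma 5.1 concludes the proof. □

**Theorem 5.2.** *(Sharp order) For all $n,m\ge1$ and $1\le q\le\infty$, with $r=\max(q,2)$,*

$$
c\,n\,m^{|1/q-1/2|}L_r(n,m)\ \le\ \rho_q(n,m)\ \le\ C\,n\,m^{|1/q-1/2|}L_r(n,m).
$$

*Proof.* We first show that $J_r(Pv)\le CnL_r(n,m)$ whenever $|v|_{L^\infty}\le1$. The first $\min(m,n)$ peak values are covered by (4.2). If $m>n$ and $r<\infty$, the remaining ones satisfy

$$
\sum_{k>n}\gamma_k^r\le\gamma_n^{r-2}\sum_k\gamma_k^2\le(Cn)^r\,n\le\big(CnL_r(n,m)\big)^r .
$$

The upper bound now follows from (2.1) and (5.4), together with $J_q\le m^{1/q-1/2}J_2$ if $q<2$.

For the lower bound let first $n\le3$, so that $nL_r(n,m)\le C$. Let $E$ be spanned by the constant function $\eta=(e_1+\bar e)/|e_1+\bar e|$. Testing (2.1) with constant $v$ gives

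$$
\rho_q(n,m)\ge|\eta|_q|\eta|_{q'}\ge\tfrac14m^{|1/q-1/2|},
$$

where $q'$ is the conjugate exponent.

For $n\ge4$ put $n'=\lfloor n/4\rfloor\ge n/8$, $N=n-2n'\ge n/2$ and $k=\min(m,n')$. Since $\min(m,n)\le8k$ and $\log(en/l)$ decreases in $l$,

$$
(5.5)\qquad L_r(n,m)\le\sqrt8\;L_r(n,k).
$$

If $q\ge2$, choose $\xi=\bar e$, $\eta_l=e_l$ and $d_l=\lfloor\sqrt{n'/l}\rfloor$ for $l\le k$. Then $\sum d_l\le2n'$ and $n/l\le32d_l^2$. By Lemma 5.1, $\Omega_{d_l}\ge c\log(en/l)$. Hence (5.3) gives $\rho_q(n,m)\ge cn\,m^{1/2-1/q}L_q(n,k)$, and (5.5) applies.

If $q<2$, choose $\xi=e_1$ and $d_l=\lfloor n'/k\rfloor\ge n/(16k)$. Let $\eta_1,\dots,\eta_k$ be the normalized indicator vectors of disjoint sets of $\lfloor m/k\rfloor$ coordinates. Then (5.3) gives

$$
\rho_q(n,m)\ge cn\,k^{1/q}\Big\lfloor\frac mk\Big\rfloor^{1/q-1/2}\log\frac{en}k\ \ge\ cn\,m^{1/q-1/2}\sqrt k\,\log\frac{en}k .
$$

Since $\sum_{l\le k}\log^2(k/l)\le2k$, we have $L_2(n,k)\le C\sqrt k\log(en/k)$. Again (5.5) completes the proof. □

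For $q=2$ the theorem states that

$$
\rho_2(n,m)\asymp
\begin{cases}
n\sqrt m\,\log\frac{en}m&\text{if }m\le n,\\[2pt]
n^{3/2}&\text{if }m\ge n .
\end{cases}
$$

For $q\ne2$ it shows that $\rho_q(n,m)\to\infty$ as $m\to\infty$, already for $n=1$.

## 6 Consequences

Let $m=1$, so that $\rho_q(n,1)$ does not depend on $q$. The initial guess $\gamma^0=|w|_{L^\infty}$ of [IK] encloses the minimal effort $\gamma^*$:

$$
\frac{\gamma^0}{\frac2\pi n\log n+12n}\le\gamma^*\le\gamma^0 .
$$

The same factor governs the regularized problem of [IK]. For $q<\infty$, in the variable $v=\gamma u$, this problem reads

$$
(P_\varepsilon)\qquad\min\ \frac{\gamma^q}q+\frac\varepsilon{2\gamma}\int_0^Tv^2dt\quad\text{subject to }|v|\le\gamma\text{ and the constraints in (1.1)}.
$$

**Proposition 6.1.** *Let $m=1$ and $x_0\neq0$, and let $(v^\varepsilon,\gamma^\varepsilon)$ solve $(P_\varepsilon)$. Then $|v^\varepsilon|_{L^\infty}\le\gamma^0$ for every $\varepsilon>0$, with equality for large $\varepsilon$. Hence the supremum of $|v^\varepsilon|_{L^\infty}/\gamma^*$ over all $\varepsilon>0$ and all data as in (1.2) equals $\rho_q(n,1)\sim\frac2\pi n\log n$.*

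*Proof.* The control $v^\varepsilon$ has least energy among the admissible controls bounded by $\gamma^\varepsilon$. If $\gamma^\varepsilon\ge\gamma^0$, it therefore equals $w$. Otherwise $|v^\varepsilon|_{L^\infty}\le\gamma^\varepsilon<\gamma^0$. In the second case the optimal cost is at least $\frac\varepsilon{2\gamma^0}|w|_{L^2}^2$. For large $\varepsilon$ this exceeds the cost of the pair $(w,2\gamma^0)$, so the second case cannot occur. □

**Remark 6.1.** The projection $P$ is self-adjoint, and $J_q$ is the dual of the fuel norm $\big|(|v_j|_{L^1})_{j=1}^m\big|_{q'}$. By the argument of Proposition 2.1, $\rho_q(n,m)$ is therefore also the worst ratio between the fuel used by the minimum energy control and the infimum of the fuel over all admissible controls. Theorems 5.1 and 5.2 apply to this ratio as well.

**Remark 6.2.** Neither time invariance nor the point target can be dispensed with. Let $T=1$ and $f(t)=1+\sqrt\lambda\,e^{-\lambda(1-t)}$. For the scalar system $\frac d{dt}x=f(t)v$, the control $w$ is a multiple of $f$ and $v^*$ is constant. Thus

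$$
\frac{|w|_{L^\infty}}{|v^*|_{L^\infty}}=\frac{|f|_{L^\infty}|f|_{L^1}}{|f|_{L^2}^2}\ge\frac{\sqrt\lambda}3 .
$$

The same ratio occurs for $A=\operatorname{diag}(0,-\lambda)$ and $B=(1,\sqrt\lambda)^T$ with the terminal constraint $x_1(1)+x_2(1)=0$.

## 7 Appendix

It remains to verify Proposition 4.1.

*Proof.* Let $(V_af)(t)=\int_0^ta(t-s)f(s)\,ds$, and define $V_b$ likewise. By (3.1), the self-adjoint operators $P$ and $V_a+V_a^*-V_aV_a^*+V_bV_b^*$ have the same kernel above the diagonal. They are therefore equal, that is,

$$
(I-V_a)(I-V_a)^*=I-P+V_bV_b^* .
$$

If $f$ is supported in $(0,2\tau)$, then so are $V_a^*f$ and $V_b^*f$. By (3.2),

$$
\Big(\int_0^{2\tau}|b|\,dt\Big)^2\le\frac{2\tau n}{1-2\tau}\le4\theta .
$$

Young's inequality gives $|(I-V_a)^*f|_{L^2}^2\le(1+4\theta)|f|_{L^2}^2$ for such $f$. Hence

$$
(7.1)\qquad\|I-V_a\|\le M\quad\text{on }L^2(0,2\tau;\mathbb C^m).
$$

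Fix $\omega\in\mathbb R$ and a unit vector $\zeta\in\mathbb C^m$, and define

$$
\begin{aligned}
h(s)&=e^{-\mathrm i\omega s}a(s)\zeta,& y(t)&=\zeta-\int_0^th\,ds,\\
F(t)&=\frac1t\int_0^ty\,ds,& R(t)&=\frac1t\int_0^ts\,h(s)\,ds .
\end{aligned}
$$

Integration by parts shows that $y=F-R$, so that

$$
(7.2)\qquad(\Theta(\omega)\zeta)_j=y_j(t_j)=F_j(t_j)-R_j(t_j).
$$

We estimate $F$ first. The operator $I-V_a$ maps $e^{\mathrm i\omega t}\zeta$ to $e^{\mathrm i\omega t}y(t)$. By causality and (7.1), $\int_0^t|y|^2\le M^2t$, and hence $|F|\le M$ on $(0,\tau]$. Further $F(0^+)=\zeta$ and $F'=-R/t$. Fubini's theorem and (3.4) give $\int_0^\tau|F'|\le\int_0^\tau|h|\le2n$. It follows that

$$
(7.3)\qquad
\begin{aligned}
\sum_{j\in\mathcal I}|F_j(t_j)|^2&\le M^2\,\#\mathcal I,\\
\sum_{j\in\mathcal I}|F_j(t_j)|^2&\le1+2\int_0^\tau|F||F'|\,dt\le1+4Mn\le7n .
\end{aligned}
$$

To estimate $R$, consider the operators $H_j$ and $G_j$ on $L^2(0,t_j;\mathbb C)$ with kernels $h_j(x+x')$ and $t_j^{-1}\chi_{\{x+x'<t_j\}}$. Their Hilbert–Schmidt inner product is $R_j(t_j)$.

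Up to a reflection, $G_j$ is $t_j^{-1}$ times the operator of integration on $(0,t_j)$. Its singular values are $1/(\pi(l-\frac12))$, $l\ge1$, and its Hilbert–Schmidt norm is $1/\sqrt2$.

The squared Hilbert–Schmidt norm of $H_j$ is at most $\nu_j=\int_0^1s|h_j|^2ds$, and $\sum_j\nu_j\le n$ by (3.2). Therefore

$$
(7.4)\qquad\sum_{j\in\mathcal I}|R_j(t_j)|^2\le\frac n2 .
$$

Now (7.2), the second estimate in (7.3), and (7.4) give $\Lambda\le4\sqrt n$.

For the finer bound we also need $\|H_j\|\le M$. Given $\varphi\in L^2(0,t_j;\mathbb C)$, put $f(s)=e^{-\mathrm i\omega(t_j-s)}\varphi(t_j-s)\zeta$ for $s<t_j$, and $f(s)=0$ otherwise. Then $|f|_{L^2}=|\varphi|_{L^2}$ and

$$
\big((I-V_a)f\big)_j(t_j+x)=-e^{\mathrm i\omega x}(H_j\varphi)(x),\qquad0<x<t_j .
$$

Thus $\|H_j\|\le M$ follows from (7.1).

Let $s_l(H_j)$ be the singular values of $H_j$ in decreasing order. For every integer $N\ge1$, convexity gives

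$$
\sum_{l\le N}\frac1{l-\frac12}\le2+\log N,\qquad\sum_{l>N}\frac1{(l-\frac12)^2}\le\frac1N .
$$

We apply von Neumann's trace inequality, bounding the first $N$ singular values by $M$ and the remaining sum by the Cauchy–Schwarz inequality:

$$
|R_j(t_j)|\le\frac1\pi\sum_{l\ge1}\frac{s_l(H_j)}{l-\frac12}\le\frac M\pi(2+\log N)+\frac1\pi\sqrt{\frac{\nu_j}N}.
$$

If $\#\mathcal I\le k\le n$, we choose $N=\lceil n/k\rceil\le2n/k$ and obtain

$$
\Big(\sum_{j\in\mathcal I}|R_j(t_j)|^2\Big)^{1/2}\le\frac{M\sqrt k}\pi\Big(3+\log\frac{2n}k\Big)\le M\sqrt k\,\Big(2+\frac1\pi\log\frac nk\Big).
$$

Together with (7.2) and the first estimate in (7.3), this proves the second bound for $\Lambda$. □
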